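# On the generic optimality of the single-loop maximal correlation algorithm under compactness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The single-loop algorithm of Breiman and Friedman (1985) seeks a maximal correlation in Hilbert space by alternating projections. Ritov (1987) proved that it converges, but obtained generic optimality of the limit only after symmetrizing and damping each sweep. We show that neither change is needed when the products of the projections on distinct subspaces are compact, as Breiman and Friedman assumed. Among the starting points with error less than one, those leading to an optimum form an open dense set, and the rest are null for every nondegenerate Gaussian measure. Under Ritov's weaker assumptions the same holds if the sweep is symmetric, or is damped by a fixed factor of at most 1/2, or if the response space is finite dimensional.

## 1. Introduction.

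Let $P_0,\dots,P_k$ be the orthogonal projections on closed subspaces $S_0,\dots,S_k$ of a real Hilbert space, and put $S=S_1+\dots+S_k$. The maximal correlation problem is to

$$\text{minimize } \|s_0+u\|^2 \quad\text{over } s_0\in S_0,\ \|s_0\|=1,\ u\in S. \tag{1.1}$$

In Breiman and Friedman (1985) the subspaces consist of the centered square integrable functions of random variables $Y,X_1,\dots,X_k$. The $P_i$ are then conditional expectations, and $P_iP_j$ is assumed compact for $i\ne j$.

For a given $u$ the best choice in (1.1) is $s_0=-P_0u/\|P_0u\|$, with error

$$c(u)=1+\|u\|^2-2\|P_0u\|.$$

The single-loop algorithm makes this choice and then replaces the residual $s_0+u$ by $T_0(s_0+u)$, where

$$T_0=(I-P_k)\cdots(I-P_1). \tag{1.2}$$

Breiman and Friedman did not prove that it solves (1.1).

The closest earlier work is Ritov (1987). For starting points with $c(u)<1$ he proved exponential convergence to a stationary point, which may be a saddle. To show that the limit is optimal for an open dense set of starting points he made two changes. He replaced (1.2) by the symmetric sweep

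$$T_0=(I-P_1)\cdots(I-P_{k-1})(I-P_k)(I-P_{k-1})\cdots(I-P_1), \tag{1.3}$$

and at step $n$ he used $(1-\alpha_n)I+\alpha_nT_0$ with $\alpha_n<1$. Together these make every step locally invertible.

Later theorems on the avoidance of saddles use a similar nondegeneracy. In finite dimension Lee et al. (2019) assume a nonsingular Jacobian. Li, Zhu and Tang (2019) treat alternating minimization under a rank condition or with proximal terms. Muşat and Boumal (2026) assume that preimages of null sets are null. For compact maps of a Banach space, Smania (2015) assumes that the derivatives of the iterates have dense range. The original algorithm need not have such a property. For example, every updated $u$ is orthogonal to $S_k\cap S_0^\perp$. The difficulty is to exclude that finitely many steps collapse an open set into the stable manifold of a saddle.

We prove that such a collapse cannot occur when the $P_iP_j$, $i\ne j$, are compact. Thus the unmodified algorithm solves (1.1) from a generic starting point with $c(u)<1$. This holds in any dimension and for every configuration of subspaces with this compactness, whatever the multiplicities of the eigenvalues. "Generic" is meant both topologically and in measure. We also give three cases in which compactness of $P_iP_j$ for $i,j\ge1$ can be replaced by closedness of $S$. One of them is the sweep (1.3) without damping.

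## 2. Preliminaries.

Let $P$ be the projection on the closure of $S$, and let $Q=PP_0P$. We assume

**A1:** $Q$ is compact and $\sigma_0=\|Q\|>0$.

**A2:** $S$ is closed.

A1 is Ritov's first assumption. His second is an angle condition that serves to give $\|T_0P\|<1$. This inequality implies A2, because $I-T_0$ has its range in $S$.

Let $T_0$ be given by (1.2) or (1.3), fix $\alpha\in(0,1]$, and put $T=(1-\alpha)I+\alpha T_0$. From now on $T_0$, $T$ and $Q$ are operators on $S$. Define

$$E=P_0|_S:S\to S_0,\qquad L=(I-T)E^*,\qquad \theta(z)=z/\|z\|,\qquad \lambda(u)=\|Eu\|^{-1}.$$

Then $Q=E^*E$, and $E$ and $L$ are compact. Since the sweep fixes $S^\perp$, one step of the algorithm is

$$G(u)=Tu+L\theta(Eu)=A(\lambda(u))u,\qquad\text{where } A(t)=T+tLE. \tag{2.1}$$

As in Ritov (1987), the starting point is taken in

$$\Omega=\{u\in S: c(u)<1\}.$$

Any $u$ with $P_0u\ne0$ is brought into $\Omega$ by scaling. Indeed, $c(su)$ is minimized over $s>0$ at $s=\|Eu\|/\|u\|^2$, and

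$$\min_{s>0}c(su)=1-\|Eu\|^2/\|u\|^2. \tag{2.2}$$

The fixed points of $G$ form the finite dimensional spheres

$$M_\sigma=\{p\in S:\ Qp=\sigma p,\ \|p\|^2=\sigma\},$$

one for each eigenvalue $\sigma>0$ of $Q$. On $M_\sigma$ we have $\|Ep\|=\sigma$ and $c(p)=1-\sigma$. By (2.2) the optimal $u$ in (1.1) are the points of $M_{\sigma_0}$. We also write

$$q_\sigma(x)=\|x\|^2-\sigma^{-1}\|Ex\|^2 .$$

The following facts are of a standard kind. For (i) compare Bauschke, Borwein and Lewis (1997). Part (iv) is Łojasiewicz's finite length argument.

**Proposition 1.**

i) $\|T_0\|<1$, and hence $\|T\|<1$.

ii) If $P_iP_j$ is compact for $1\le i<j\le k$, then A2 holds automatically and $T_0$ is compact. If the $P_0P_j$, $j\ge1$, are compact too, so is $Q$.

iii) Let $\psi$ be convex on $S$ and differentiable at $x$. Put $F=\|\cdot\|^2-2\psi+\text{const}$ and $x^+=Tx+(I-T)\nabla\psi(x)$. With $a=(1-\|T\|)/2$,
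$$F(x)-F(x^+)\ge a\|x^+-x\|^2,\qquad \|x^+-x\|\ge a\|\nabla F(x)\|.$$
In particular $G$ does not increase $c$, so $G(\Omega)\subset\Omega$, and $A(1/\sigma)$ does not increase $q_\sigma$.

iv) Let $p\in M_\sigma$. Let either $F=c-1+\sigma$ and $x_{j+1}=G(x_j)$, or $F=q_\sigma$ and $x_{j+1}=A(1/\sigma)x_j$. There are $\rho>0$, $K\ge1$ and $\kappa_0<1$ such that, whenever $\|x_0-p\|<\rho$ and $F(x_n)\ge0$,
$$\|x_j-p\|\le K\|x_0-p\|\quad(j\le n),\qquad \|x_{j+1}-x_j\|\le K\kappa_0^j\|x_0-p\|\quad(j<n).$$

v) If $q_\sigma(x)<0$, the sequence $A(1/\sigma)^jx$ is unbounded.

**Proof.**

i) Let $x=x_0,x_1,\dots,x_m=T_0x$ be the successive projections in one sweep. Then $\delta=\|x\|^2-\|T_0x\|^2=\sum\|x_j-x_{j-1}\|^2$. Each $P_i$, $i\ge1$, annihilates some $x_j$, so $\|P_ix\|\le\|x-x_j\|\le(m\delta)^{1/2}$. By A2 and the open mapping theorem, $x=\sum s_i$ with $s_i\in S_i$ and $\sum\|s_i\|\le C\|x\|$. Hence $\|x\|^2=\sum\langle s_i,P_ix\rangle\le C\|x\|(m\delta)^{1/2}$, that is, $\delta\ge\|x\|^2/(mC^2)$.

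ii) Let $\Sigma$ be the addition map on $S_1\oplus\dots\oplus S_k$. Then $\Sigma^*\Sigma$ is the identity plus a compact operator. So the range $S$ of $\Sigma$ is closed, and $\Sigma$ has a bounded right inverse on $S$. Modulo compact operators $(I-P_i)P_j$ equals $P_j$ for $i\ne j$, and it vanishes for $i=j$. Thus every $T_0P_j$ is compact, hence so are $T_0\Sigma$ and $T_0$. Compactness of $P_0\Sigma$ gives that of $E$ in the same way.

iii) Put $w=\nabla\psi(x)$. Then $x^+-w=T(x-w)$, $x-x^+=(I-T)(x-w)$ and $\nabla F(x)=2(x-w)$. By convexity,
$$F(x)-F(x^+)\ge\|x-w\|^2-\|x^+-w\|^2\ge(1-\|T\|^2)\|x-w\|^2 .$$
Both inequalities follow. The special cases are $\psi(x)=\|Ex\|$ and $\psi(x)=\|Ex\|^2/(2\sigma)$.

iv) In both cases there is $b\ge1$ such that, on a ball about $p$,

$$|F(x)|\le b\|\nabla F(x)\|^2,\qquad |F(x)|\le b\|x-p\|^2. \tag{2.3}$$

For $q_\sigma$ this holds on all of $S$, since $I-Q/\sigma$ annihilates $p$ and has $0$ as an isolated point of its spectrum. For $c$, write $x=\bar p+y$ with $\bar p$ a nearest point of $M_\sigma$. The Hessian of $c$ at $\bar p$ is $2(I-Q/\sigma+\bar p\otimes\bar p/\sigma)$. Its kernel is the tangent space of $M_\sigma$. It is bounded below, uniformly in $\bar p$, on the orthogonal complement, which contains $y$. Taylor's formula gives $|F(x)|\le C\|y\|^2$ and $\|\nabla F(x)\|\ge\|y\|/C$, and hence (2.3).

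Put $\kappa_0^2=1-a^3/b$. By monotonicity $F(x_j)\ge0$ for $j\le n$. As long as $x_0,\dots,x_j$ lie in the ball and $j<n$, part (iii) gives $F(x_{j+1})\le\kappa_0^2F(x_j)$ and
$$a\|x_{j+1}-x_j\|^2\le F(x_j)\le b\kappa_0^{2j}\|x_0-p\|^2 .$$
The claim follows by induction, with $K=1+(b/a)^{1/2}/(1-\kappa_0)$ and $K\rho$ equal to the radius of the ball.

v) By (iii) and (2.3), $q_\sigma(A(1/\sigma)^jx)\le(1+a^3/b)^jq_\sigma(x)\to-\infty$. ∎

## 3. Main result.

Let $W_\sigma$ be the set of $u\in\Omega$ for which $G^n(u)$ converges to a point of $M_\sigma$.

**Theorem.** Assume A1, A2 and at least one of the following:

- (a) $P_iP_j$ is compact for $1\le i<j\le k$;
- (b) $T_0$ is the symmetric sweep (1.3);
- (c) $Q$ has finite rank, for example $\dim S_0<\infty$;
- (d) $\alpha\le1/2$.

Then:

i) $W_{\sigma_0}$ is open and dense in $\Omega$. From each of its points the algorithm converges exponentially fast to a solution of (1.1).

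ii) Let $e_1,e_2,\dots$ have dense span in $S$. Let $u=w+\sum\xi_je_j$, where $w\in S$, the $\xi_j$ are independent real random variables without atoms, and the series converges almost surely. Then $\Pr(u\in\Omega\setminus W_{\sigma_0})=0$. In particular, when $S$ is separable, $\Omega\setminus W_{\sigma_0}$ is null for every nondegenerate Gaussian measure on $S$.

The original algorithm is the case of (1.2) with $\alpha=1$. By Proposition 1(ii), the compactness assumption of Breiman and Friedman gives A1, A2 and (a), provided the maximal correlation is not zero. We do not settle the case in which (a)–(d) all fail. We also keep $\alpha$ fixed, whereas Ritov lets it vary with $n$.

The plan of the proof is as follows. By (2.1) the algorithm is linear except for the numbers $\lambda(G^nu)$. Suppose an open set of orbits tends to saddles. If these numbers can be varied independently without losing that property, we get a polynomial identity which is false (Lemmas 3 and 4). If they cannot, the ranges of the derivatives of $G^n$ stabilize, and this too gives a contradiction (Lemmas 5–7).

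We begin with Ritov's convergence theorem, for which we include a short proof.

**Lemma 1.** Every orbit in $\Omega$ converges exponentially fast to a point of some $M_\sigma$. The set $W_{\sigma_0}$ is open.

**Proof.** Let $u_n=G^n(u)$. We have $\|u_n\|<2$ and $2\|Eu_n\|\ge1-c(u)>0$. By Proposition 1(iii), $u_n-\lambda(u_n)Qu_n\to0$. Since $Q$ is compact, a subsequence converges to a fixed point $p$, say $p\in M_\sigma$, and $c(u_n)\downarrow1-\sigma$. Now apply Proposition 1(iv) from a late term of the subsequence.

Let $\sigma_1$ be the largest eigenvalue below $\sigma_0$, or $0$ if there is none. Then $W_{\sigma_0}$ is the union of the open sets $\{u\in\Omega:c(G^nu)<1-\sigma_1\}$. □

In Lemmas 2–7 we fix an eigenvalue $\sigma\in(0,\sigma_0)$ and a unit vector $e$ with $Qe=\sigma_0e$. Then $\ker E$ has codimension at least two. Consequently $\Omega$ is connected, being the image of $(0,2)\times(S\setminus\ker E)$ under $(s,u)\mapsto s\|Eu\|u/\|u\|^2$.

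We need a weaker norm, the observability norm of linear systems theory. Fix $r\in(\|T\|,1)$ and put

$$|x|^2=\sum_{j\ge0}r^{-2j}\|ET^jx\|^2=\|Ex\|^2+r^{-2}|Tx|^2. \tag{3.1}$$

This is a seminorm on $S$, and $|x|\le K_0\|x\|$ for some $K_0$. Let $\hat S$ be the Hilbert space obtained by factoring out its kernel and completing, and let $\pi:S\to\hat S$ be the natural map. By (3.1), $T$, $E$ and $A(t)$ induce bounded operators on $\hat S$, and (2.1) defines a real analytic map on $\{x\in\hat S:Ex\ne0\}$. We keep the same letters for the induced maps and usually omit $\pi$.

The next lemma is a stable manifold theorem, proved by the method of Irwin (1970). Its point is that the defining equation is analytic in the weak norm.

**Lemma 2.** Let $p\in M_\sigma$ and $D=G'(p)$. There are an analytic map $h$ from a neighbourhood of $p$ in $\hat S$ to a finite dimensional space, and an open ball $B\subset\Omega$ about $p$ in the norm of $S$, such that:

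i) for $x\in B$, we have $x\in W_\sigma$ if and only if $h(x)=0$;

ii) $h'(p)D^Ne\ne0$ for every $N\ge0$.

**Proof.** As $D-T$ is compact, the spectrum of $D$ on $S$ in $\{|\zeta|>\|T\|\}$ consists of isolated eigenvalues of finite multiplicity. Take $\kappa_0$ from Proposition 1(iv) for $G$. Choose $\kappa\in(\max(r,\kappa_0),1)$ so that there is no spectrum in $\{\kappa\le|\zeta|<1\}$. Let $S=S^-\oplus S^+$ be the spectral splitting into the parts $|\zeta|<\kappa$ and $|\zeta|\ge1$. The space $S^+$ is finite dimensional and contains the tangent space $V$ of $M_\sigma$ at $p$, on which $D=I$. Write $S^+=V\oplus V'$.

Let $\ell_\kappa(Z)$ be the space of sequences in $Z$ with finite norm $\sup_{n\ge0}\kappa^{-n}\|y_n\|$. For a parameter $f\in\ell_\kappa(S_0)$ consider the following equations in $(\bar p,y,\eta)\in M_\sigma\times\ell_\kappa(S)\times V'$:

$$\bar p+y_0=p+\eta,\qquad y_{n+1}=Ty_n+L\{\theta(E\bar p+Ey_n+f_n)-\theta(E\bar p)\}. \tag{3.2}$$

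They are analytic in these spaces near the solution $(p,0,0)$, $f=0$, because $\theta$ has a Lipschitz holomorphic extension to a complex neighbourhood of $Ep$. Their linearization in the unknowns is
$$(v,y,\eta)\mapsto\big(v+y_0-\eta,\ (y_{n+1}-Dy_n)_n\big),\qquad v\in V.$$
For $g\in\ell_\kappa(S)$ the equations $y_{n+1}-Dy_n=g_n$ are solvable in $\ell_\kappa(S)$. The $S^+$ component of the solution must be $y_n^+=-\sum_{j\ge n}D^{n-1-j}g_j^+$, while $y_0^-$ is arbitrary and determines the rest. Since $S=V\oplus S^-\oplus V'$, the linearization is an isomorphism.

By the implicit function theorem, (3.2) has a locally unique solution, analytic in $f$. Substitute $f_n=ET^n(x-p)$, a sequence of norm at most $|x-p|$, and define $h(x)=\eta$. For $x\in S$ near $p$, (3.2) says exactly that

$$G^n(x+h(x))=\bar p+y_n+T^n(x-p),\qquad n\ge0. \tag{3.3}$$

i) If $h(x)=0$, then $x\in W_\sigma$ by (3.3). Conversely, let $x\in W_\sigma$ be close to $p$, with limit $\bar p$. Put $y_n=G^n(x)-\bar p-T^n(x-p)$. By Proposition 1(iv), both $\|\bar p-p\|$ and the norm of $y$ in $\ell_\kappa(S)$ are $O(\|x-p\|)$. Since $(\bar p,y,0)$ solves (3.2), uniqueness gives $h(x)=0$.

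ii) Let $R=(Q-p\otimes p)/\sigma\ge0$ be the Hessian of $\|E\cdot\|$ at $p$, and put $q(w)=\|w\|^2-\langle Rw,w\rangle$. Since $D=T+(I-T)R$, Proposition 1(iii) gives $q(Dw)\le q(w)$.

Suppose $w\in S$ and $h'(p)w=0$. Differentiating (3.3) at $p$ in the direction $w$ shows that $D^nw$ converges to a point of $V$. As $q$ vanishes on $V$, we get $q(w)\ge0$. But $q(D^Ne)\le q(e)=1-\sigma_0/\sigma<0$. □

For $\mathbf t=(t_1,\dots,t_n)\in(0,\infty)^n$ put
$$\Phi(\mathbf t)=A(t_n)\cdots A(t_1),$$
with $\Phi=I$ when $n=0$. We use two definitions.

- A pair $(u,\mathbf t)\in S\times(0,\infty)^n$ is *trapped* if $\Phi(\mathbf t')u'\in W_\sigma$ for all $(u',\mathbf t')$ in a neighbourhood of it. For $n=0$ this means that $u$ is an interior point of $W_\sigma$.
- A point $(\mathbf t,\tau)\in(0,\infty)^{n+1}$ is *rigid* if, for some $C$,
$$|x|\le C|A(\tau)x|\quad\text{for all }x\in\Phi(\mathbf t)S. \tag{3.4}$$

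The first of our alternatives is

**C1:** For every $n\ge0$ the points that are not rigid are dense in $(0,\infty)^{n+1}$.

**Lemma 3.** Assume C1. If $(u,\mathbf t)$ is trapped and $v=\Phi(\mathbf t)u$, then $(u,(\mathbf t,\lambda(v)))$ is trapped.

**Proof.** Let $p$ be the limit of the orbit of $v$. Take $h$ and $B$ from Lemma 2, and $m\ge1$ with $G^m(v)\in B$. The map $g=h\circ G^{m-1}$ is analytic near $G(v)$ in $\hat S$. Hence $g\circ G$ is defined and analytic on some ball $O=\{x\in\hat S:|x-v|<2\varepsilon\}$.

Let $(u',\mathbf t',\tau)$ range over a small open ball $U$ about $(u,\mathbf t,\lambda(v))$, and write $v'=\Phi(\mathbf t')u'$. Then $|v'-v|<\varepsilon$ and $g(G(v'))=0$. For fixed $\mathbf t'$ this holds on an open set of $u'$. Analytic continuation along segments therefore gives

$$g\circ G=0\quad\text{on } O\cap\Phi(\mathbf t')S. \tag{3.5}$$

Suppose now that $(\mathbf t',\tau)$ is not rigid and $\tau<\lambda(v')$. There are $x_i\in\Phi(\mathbf t')S$ with $|x_i|=1$ and $|A(\tau)x_i|\to0$. By (3.1),
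$$1\le\|Ex_i\|+r^{-1}|Tx_i|\le(1+r^{-1}\tau K_0\|L\|)\|Ex_i\|+o(1).$$
So $\|Ex_i\|\ge\gamma$ for large $i$, where $\gamma>0$ depends only on an upper bound for $\tau$. Changing signs if necessary, assume $\langle Ev',Ex_i\rangle\ge0$. Then there are numbers $s_i$ with
$$\|E(v'+s_ix_i)\|=\tau^{-1},\qquad 0\le s_i\le\gamma^{-1}(\tau^{-2}-\|Ev'\|^2)^{1/2}.$$
If $U$ is small enough, the last bound is less than $\varepsilon$. Thus $v'+s_ix_i\in O$, and its normalizing factor is exactly $\tau$. By (3.5),
$$0=g(G(v'+s_ix_i))=g\big(A(\tau)v'+s_iA(\tau)x_i\big)\longrightarrow g(A(\tau)v').$$

By C1, the analytic function $g(\Phi(\mathbf t',\tau)u')$ therefore vanishes on a dense part of the nonempty open set $U\cap\{\tau<\lambda(v')\}$. Hence it vanishes on $U$. For small $U$ the points $\Phi(\mathbf t',\tau)u'$ lie in $\Omega$ and are mapped into $B$ by $G^{m-1}$. By Lemma 2(i) they belong to $W_\sigma$. □

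**Lemma 4.** Under C1, $W_\sigma$ has empty interior.

**Proof.** Suppose $u$ is an interior point. Let $p$ be its limit, take $h$ and $B$ from Lemma 2, and write $A=A(1/\sigma)$, so that $Ap=p$. Apply the identity theorem to $h(\Phi(\mathbf t)u')$. It shows that if one pair in a connected component of the open set $\{(u',\mathbf t):\Phi(\mathbf t)u'\in B\}$ is trapped, then all pairs in that component are trapped.

We claim that there is $\varepsilon>0$ with the following property. If $(u',\mathbf t)$ is trapped, with $\mathbf t$ of any length, and $x=\Phi(\mathbf t)u'$ satisfies $\|x-p\|<\varepsilon$, then

$$(u',(\mathbf t,1/\sigma))\text{ is trapped}\quad\text{and}\quad q_\sigma(Ax)\ge0. \tag{3.6}$$

By Lemma 3 the pair $(su',(\mathbf t,\tau))$ is trapped for $s=1$, $\tau=\lambda(x)$. Move $\tau$ to $1/\sigma$, and then move $s$ to $\|EAx\|/\|Ax\|^2$. Along this path $sA(\tau)x$ tends uniformly to $p$ as $x\to p$, so it stays in $B$ if $\varepsilon$ is small. All pairs on the path are therefore trapped. At its end $sAx\in W_\sigma$, and (2.2) gives
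$$1-\sigma\le c(sAx)=1-\|EAx\|^2/\|Ax\|^2.$$
This proves (3.6).

Take $\rho$ and $K$ from Proposition 1(iv) for $q_\sigma$. By Lemma 3, the pair $(u,(\lambda(u),\dots,\lambda(G^{N-1}u)))$ is trapped for every $N$. Fix a large $N$. There is then a nonempty open set $U\subset S\times(0,\infty)^N$ of trapped pairs on which $x=\Phi(\mathbf t)u'$ satisfies $\|x-p\|<\min(\rho,\varepsilon/K)$.

Fix such a pair. Suppose that it remains trapped after $1/\sigma$ is appended $j$ times, and that $\|A^jx-p\|<\varepsilon$. By (3.6) it remains trapped after one more step, and $q_\sigma(A^{j+1}x)\ge0$. Proposition 1(iv) then gives $\|A^{j+1}x-p\|<\varepsilon$. By induction $x$ belongs to the linear space
$$\mathcal V=\{x\in S:\sup_j\|A^jx\|<\infty\}.$$

The class of $\Phi(\mathbf t)u'$ in the algebraic quotient $S/\mathcal V$ is linear in $u'$ and affine in each $t_i$. It vanishes on $U$, hence identically. Taking $u'=e$ and all $t_i=1/\sigma$ gives $A^Ne\in\mathcal V$. This contradicts Proposition 1(v), since $q_\sigma(e)<0$. □

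For $u\in\Omega$ let $D_n(u)$ be the derivative of $G^n$ at $u$. It acts on both $S$ and $\hat S$, and depends analytically on $u$ in either operator norm. Note that $D_1(u)=T+L\theta'(Eu)E$ differs from $T$ by a compact operator, and from $A(\lambda(u))$ by an operator of rank at most one. The remaining alternatives are

**C2:** For some $n$, the rank of $D_n(u)$ on $\hat S$ is finite and bounded over $u\in\Omega$.

**C3:** For $Z=S$ or $Z=\hat S$, and for some $p\in M_\sigma$, the operator $D=G'(p)$ is Fredholm on $Z$ and $\sup_n\operatorname{codim}D^nZ<\infty$.

**Lemma 5.** Under C2 or C3, $W_\sigma$ has empty interior.

**Proof.** Under C2 put $Z=\hat S$. By the chain rule,

$$D_{m+N}(u)Z\subset D_N(G^mu)Z. \tag{3.7}$$

Arguing as in Fitting's lemma, we find an $N$ such that, for every $m$, equality holds on a dense set of $u\in\Omega$.

Under C2 let $d_n$ be the maximal rank of $D_n(u)$. For large $n$ these numbers are finite and nonincreasing, so they are constant for $n\ge N$, say. Minors are analytic and $\Omega$ is connected, so each maximum is attained on a dense set. Where $d_{m+N}$ is attained, the left side of (3.7) has dimension $d_N$ and the right side has dimension at most $d_N$.

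Under C3 all $D_n(u)$ are Fredholm. Let $d_n$ now be the minimal codimension of their ranges. This sequence is nondecreasing by (3.7), and bounded because $D_n(p)=D^n$. So it is constant for $n\ge N$, say. On a small ball, a Schur complement reduces an analytic Fredholm family to an analytic finite matrix. The codimension therefore takes its minimum over that ball on an open dense subset of the ball. By connectedness these local minima all equal $d_n$. Where $d_{m+N}$ is attained, the left side of (3.7) has codimension $d_N$ and the right side has codimension at least $d_N$.

Now suppose $u$ is interior to $W_\sigma$. Take $h$ from Lemma 2 at the limit $p$ of its orbit. For large $m$, $h\circ G^{m+N}$ vanishes near $u$. So for $u'$ near $u$ the operator $h'(G^{m+N}u')D_{m+N}(u')$ vanishes on $S$, and by density on $\hat S$. Where equality holds in (3.7) we obtain
$$h'(G^{m+N}u')D_N(G^mu')=0.$$
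By continuity this holds at $u'=u$. Letting $m\to\infty$ gives $h'(p)G'(p)^N=0$, contrary to Lemma 2(ii). □

The next lemma is the one that covers the unmodified algorithm.

**Lemma 6.** If $T$ is compact, then C1 or C2 holds.

**Proof.** Suppose C1 fails for some $n$, so that the rigid points have nonempty interior. For each $C$ the set on which (3.4) holds is closed. By Baire's theorem, (3.4) holds with a single $C$ on a product $\mathcal I_1\times\dots\times\mathcal I_{n+1}$ of nondegenerate closed intervals. Choose $\beta$ so that all of them lie in $[0,\beta]$.

For an operator $R$ between Hilbert spaces let $\Delta_J(R)=\|\Lambda^JR\|$ be the norm of its $J$-th exterior power. It is submultiplicative, and vanishes exactly when $\operatorname{rank}R<J$. For compact $R$ it is the product of the $J$ largest singular values. Regard $\pi\Phi(\mathbf t)$ as an operator from $S$ to $\hat S$, and put
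$$m_J=\max_{\mathbf t\in[0,\beta]^n}\Delta_J(\pi\Phi(\mathbf t)).$$

On the product of intervals, (3.4) says that $\pi\Phi(t_1,\dots,t_n)$ is $\pi\Phi(t_1,\dots,t_{n+1})$ followed by an operator of norm at most $C$. Moreover $\Phi(t_1,\dots,t_{n+1})=\Phi(t_2,\dots,t_{n+1})A(t_1)$. Hence on $\mathcal I_1\times\dots\times\mathcal I_n$,

$$\Delta_J(\pi\Phi(\mathbf t))\le C^Jm_J\delta_J,\qquad \delta_J=\max_{0\le t\le\beta}\Delta_J(A(t)), \tag{3.8}$$

where $A(t)$ acts on $S$.

Each matrix coefficient of $\Lambda^J(\pi\Phi(\mathbf t))$ is a polynomial of degree at most $J$ in each $t_i$. By Chebyshev's growth bound, a polynomial of degree at most $J$ that is bounded by $1$ on an interval $\mathcal I\subset[0,\beta]$ is bounded by $(4\beta/\operatorname{length}\mathcal I)^J$ on $[0,\beta]$. Applying this to (3.8), one variable at a time, gives
$$m_J\le C_1^J\delta_J\,m_J$$
with $C_1$ independent of $J$.

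Since $T$ and $LE$ are compact, the singular values of $A(t)$ tend to zero uniformly on $[0,\beta]$. Thus $\delta_J^{1/J}\to0$, and $m_J=0$ for some $J$. Being a polynomial, $\Lambda^J(\pi\Phi(\mathbf t))$ then vanishes for all $\mathbf t\in\mathbb R^n$. So $\Phi(\mathbf t)$ has rank less than $J$ on $\hat S$. Finally, $D_n(u)$ differs from $\Phi(\lambda(u),\dots,\lambda(G^{n-1}u))$ by an operator of rank at most $n$. This proves C2. □

**Lemma 7.** Each of (a)–(d) implies one of C1, C2, C3.

**Proof.** Case (a) with $\alpha=1$ follows from Proposition 1(ii) and Lemma 6. For the other cases fix $p\in M_\sigma$, put $D=G'(p)$, and complexify. We use the following consequence of Fredholm theory.

(∗) *Let $\Gamma\subset\mathbb C$ be open and connected, with $0\in\Gamma$. Suppose that $D-\zeta$ has closed range and finite dimensional kernel on $Z$ for all $\zeta\in\Gamma$, and is onto for some $\zeta\in\Gamma$. Then C3 holds.*

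Indeed, the index is constant on $\Gamma$, so these operators are Fredholm. The codimension of the range takes its minimal value off a discrete set (Kato 1966, IV §5), so $D-\zeta$ is onto for small $\zeta\ne0$. By Kato (1958, Theorem 4), $D$ is the direct sum of a finite dimensional nilpotent operator and an operator $\tilde D$ for which the range of $\tilde D-\zeta$ has constant codimension in a full neighbourhood of $0$. So $\tilde D$ is onto, which gives (∗).

*Case (a) with $\alpha<1$, and case (d).* Take $Z=S$. In the first case let $\Gamma=\mathbb C\setminus\{1-\alpha\}$, and in the second let $\Gamma=\{|\zeta-1+\alpha|>\alpha\|T_0\|\}$. Then $0\in\Gamma$. On $\Gamma$ the operator $T-\zeta$ is Fredholm, hence so is $D-\zeta$. The latter is invertible for large $\zeta$, so (∗) applies.

*Case (c).* Take $Z=\hat S$ and $\Gamma=\{|\zeta|<r\}$. The kernel of $E$ in $\hat S$ has finite codimension, and on it $|Dx|=|Tx|=r|x|$ by (3.1). So $D-\zeta$ has closed range and finite dimensional kernel for $\zeta\in\Gamma$. There is $\zeta$ with $\|T\|<|\zeta|<r$ for which $D-\zeta$ is invertible on $S$. Its range in $\hat S$ is then dense, and (∗) applies.

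*Case (b).* Here $T$ is self-adjoint and nonnegative. Give $S$ the equivalent inner product $\langle(I-T)^{-1}x,y\rangle$. For every self-adjoint $R\ge0$, the operator $T+(I-T)R$ is self-adjoint and nonnegative in this inner product, with kernel $\ker T\cap\ker R$. This applies to $D$, and to $A(t)$ for $t>0$.

The seminorm (3.1) vanishes on $\ker A(t)=\ker T\cap\ker E$, and this kernel is complementary to the closure of $A(t)S$. So each $A(t)$, and hence each $\Phi(\mathbf t)$, has dense range in $\hat S$. If C1 fails, there is a rigid point $(\mathbf t,\tau)$. Then $A(\tau)$ is bounded below on $\hat S$, hence invertible there. Its compact perturbation $D$ is Fredholm on $\hat S$, and so is $D-\zeta$ for $\zeta$ in a disc $\Gamma$ about $0$. For negative $\zeta\in\Gamma$, the operator $D-\zeta$ is invertible on $S$ and thus has dense range in $\hat S$. Again (∗) applies. □

**Proof of the Theorem.** By Lemmas 4, 5 and 7, every $W_\sigma$ with $0<\sigma<\sigma_0$ has empty interior. Cover each such $M_\sigma$ by finitely many balls $B$ from Lemma 2. By Lemmas 1 and 2(i), $\Omega\setminus W_{\sigma_0}$ is the union of countably many sets
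$$\mathcal Z=\{u\in\Omega:\ G^n(u)\in B,\ h(G^n(u))=0\}.$$
Each $\mathcal Z$ lies in one of these $W_\sigma$, and so has empty interior.

i) Each $\mathcal Z$ is relatively closed in an open set, so it is nowhere dense. By Baire's theorem $W_{\sigma_0}$ is dense in $\Omega$. The other assertions are in Lemma 1.

ii) We follow the usual argument for zero sets of analytic functions (see Mityagin 2015). At a point of $\mathcal Z$ the Taylor series of $h\circ G^n$ is not zero. Choose a nonvanishing partial derivative of least order along the vectors $e_j$. This places the point in a set $\{\varphi=0,\ \partial_{e_j}\varphi\ne0\}$, where $\varphi$ is a partial derivative, possibly of order zero, of a component of $h\circ G^n$.

There are countably many such sets, and they are Borel. Each meets every line parallel to the corresponding $e_j$ in a countable set. Conditioning on the $\xi_i$ with $i\ne j$ shows that it has probability zero. A nondegenerate Gaussian measure has the stated form, by expansion in the eigenvectors of its covariance. □

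## References

Bauschke, H. H., Borwein, J. M. and Lewis, A. S. (1997). The method of cyclic projections for closed convex sets in Hilbert space. *Contemp. Math.* **204**, 1–38.

Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation (with discussion). *J. Amer. Statist. Assoc.* **80**, 580–619.

Irwin, M. C. (1970). On the stable manifold theorem. *Bull. London Math. Soc.* **2**, 196–198.

Kato, T. (1958). Perturbation theory for nullity, deficiency and other quantities of linear operators. *J. Analyse Math.* **6**, 261–322.

Kato, T. (1966). *Perturbation Theory for Linear Operators.* Springer, Berlin.

Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I. and Recht, B. (2019). First-order methods almost always avoid strict saddle points. *Math. Program.* **176**, 311–337.

Li, Q., Zhu, Z. and Tang, G. (2019). Alternating minimizations converge to second-order optimal solutions. *Proc. 36th International Conference on Machine Learning.*

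Mityagin, B. (2015). The zero set of a real analytic function. arXiv:1512.07276.

Muşat, A.-A. and Boumal, N. (2026). A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782.

Ritov, Y. (1987). On the convergence of a maximal correlation algorithm with alternating projections. Technical Report 117, Department of Statistics, University of California, Berkeley.

Smania, D. (2015). Shy shadows of infinite-dimensional partially hyperbolic invariant sets. arXiv:1508.07388.
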